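# A Short Proof of the Error Bound for Streaming Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the error bound of Tropp, Yurtsever, Udell, and Cevher for approximating a matrix from three Gaussian sketches. The proof retains the original hypotheses and constants, over both the real and complex fields. In the singular bases, the algorithm multiplies the input on its two sides by independent copies of one random projector, whose first two moments are diagonal. Expanding a square therefore gives an exact scalar formula for the expected error. The bound follows from convexity and a second use of the same moment calculation.

## 1. Motivation

A streaming algorithm sees its input once, so the size of its sketch must be fixed before the data arrive. Error bounds with explicit constants make an informed choice possible.

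Tropp, Yurtsever, Udell, and Cevher [9] designed a method that reconstructs a matrix from a range sketch, a co-range sketch, and a small core sketch. Their main theorem [9, Thm. 5.1] bounds the expected squared error of this reconstruction. It underlies both their parameter recommendations and their guarantee for rank truncation. The purpose of this paper is to give that theorem a simpler proof.

### 1.1. Contributions

The original proof splits the error into a core estimation error and a two-sided compression error, and it analyzes each by a block decomposition. We compute the total error directly.

- The proof has one lemma, a standard Gaussian calculation, which is proved in full. This lemma supplies both factors in the bound.
- No error bound for the randomized SVD and no perturbation estimate for projectors is assumed.
- The argument passes through an exact formula for the expected error. In this formula, the hypothesis on the sketch sizes says that a certain linear combination is convex.

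### 1.2. Roadmap

Section 2 describes the algorithm, the idea of the proof, and earlier work. Section 3 states the theorem. Appendix A contains the entire proof. Appendix B records two side observations that the proof does not use.

### 1.3. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and we set $\alpha=1$ or $\alpha=0$, respectively. We write ${}^*$ for the adjoint, ${}^\dagger$ for the pseudoinverse, and $\|\cdot\|_F$ for the Frobenius norm. If $A$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, its tail energy is
$$\tau_{\varrho+1}^2(A):=\sum_{i>\varrho}\sigma_i^2 .$$

A *standard normal* matrix has independent centered Gaussian entries with unit second absolute moment, circularly symmetric when $\mathbb F=\mathbb C$. The paper [9] scales complex entries differently, which has no effect on the approximation.

## 2. Sketching and Reconstruction of a Matrix

We first recall the method of [9].

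### 2.1. The Sketch

Fix $A\in\mathbb F^{m\times n}$ and sketch sizes $1\le k\le s$. Draw independent standard normal test matrices
$$\Upsilon\in\mathbb F^{k\times m},\qquad \Omega\in\mathbb F^{k\times n},\qquad \Phi\in\mathbb F^{s\times m},\qquad \Psi\in\mathbb F^{s\times n}.$$
The algorithm stores
$$X:=\Upsilon A,\qquad Y:=A\Omega^*,\qquad Z:=\Phi A\Psi^*. \tag{2.1}$$

### 2.2. The Approximation

Let $Q\in\mathbb F^{m\times k}$ and $P\in\mathbb F^{n\times k}$ be the orthonormal factors in thin QR factorizations of $Y$ and $X^*$. The output is
$$\hat A:=Q\,(\Phi Q)^\dagger Z\,((\Psi P)^\dagger)^*P^*. \tag{2.2}$$

### 2.3. Intuition

Substitute for $Z$ in (2.2), and regroup the factors:
$$\hat A=LAR^*,\qquad\text{where}\quad L:=Q(\Phi Q)^\dagger\Phi\quad\text{and}\quad R:=P(\Psi P)^\dagger\Psi. \tag{2.3}$$
The oblique projector $L$ depends only on $(\Omega,\Phi)$, while $R$ depends only on $(\Upsilon,\Psi)$. The squared error is quadratic in each, so its expectation involves only their first two moments.

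When $A$ is square and diagonal, $L$ and $R$ have the same distribution, and a sign symmetry forces their moments to be diagonal. The expected error is then a weighted sum of the $\sigma_i^2$. It remains to show that all the weights are bounded and that the leading terms contribute little.

### 2.4. Discussion of Related Work

**2.4.1. The Original Argument.** The closest work is the proof in [9, App. A], which is the only earlier argument for the full bound that we know. It has three lemmas. The first expands the error in the core matrix into three blocks, and the second computes the mean square of that expansion. The third, given with a proof sketch, bounds $\mathbb E\|A-QQ^*APP^*\|_F^2$ by means of two deterministic projector estimates imported from [6] and [7].

The present proof needs neither the block expansion nor the imported estimates. It also avoids an intermediate inequality in the third lemma that holds only after averaging; see Appendix B.2.

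**2.4.2. Later Analyses.** Sun et al. [10] extend the method to tensors, with a bound that adds one range-finder error for each mode. For matrices, this counts the tail twice. With $g=\varrho/(k-\varrho-\alpha)$, it yields the factor $2+2g$ where the theorem requires $1+2g$.

Epperly and Webber [5] obtain sharp bounds for sketched least squares, the randomized SVD, and the generalized Nyström method. The last of these uses two sketches and one oblique projector, so the two-sided compression does not arise there.

**2.4.3. Borrowed Ideas.** The individual tools in Appendix A are known.

- Lemma A.1 is an operator form of the Gaussian sketch-and-solve calculation. See [6, Sec. 10], [8, App. A], [1], and [5, Thm. 2.1].
- The mean projector $\mathbb E[QQ^*]$ is studied in [3, 4]. The passage to singular bases, in which this matrix is diagonal, is familiar from that literature; see [4, Sec. 4].
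- The trial matrix $AK^*$ in Appendix A.4 is the device behind the structural bounds in [6, Thm. 9.1] and [2].

The contribution here is to combine these tools through (2.3), which reduces the two-sided problem to a scalar inequality.

## 3. The *A Priori* Error Bound

Here is the result, as stated in [9, Thm. 5.1].

**Theorem 3.1** (Tropp–Yurtsever–Udell–Cevher). *For every $A\in\mathbb F^{m\times n}$ and all sketch sizes with $s\ge 2k+\alpha$, the approximation (2.2) obeys*
$$\mathbb E\|A-\hat A\|_F^2\;\le\;\frac{s-\alpha}{s-k-\alpha}\cdot\min_{0\le\varrho<k-\alpha}\ \frac{k+\varrho-\alpha}{k-\varrho-\alpha}\cdot\tau_{\varrho+1}^2(A). \tag{3.1}$$

The proof appears in Appendix A. For a fixed integer $0\le\varrho<k-\alpha$, abbreviate
$$f:=\frac{k}{s-k-\alpha}\qquad\text{and}\qquad g:=\frac{\varrho}{k-\varrho-\alpha}. \tag{3.2}$$
The hypothesis on $s$ means that $0<f\le1$, and the claim becomes
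$$\mathbb E\|A-\hat A\|_F^2\le(1+f)(1+2g)\,\tau_{\varrho+1}^2(A).$$

## 4. Conclusions

The three-sketch approximation is the input matrix multiplied by two independent random projectors. From this viewpoint, its expected error can be computed one singular value at a time. The constants $f$ and $g$ in the bound are two instances of a single Gaussian moment.

## Appendix A. Analysis of the Approximation

This appendix proves Theorem 3.1. Fix an integer $0\le\varrho<k-\alpha$, and define $f$ and $g$ by (3.2).

### A.1. A Fact about Random Projectors

**Lemma A.1** (Moments of a Sketched Projector). *Let $W\in\mathbb F^{N\times r}$ have orthonormal columns, and put $\Pi:=WW^*$. Let $G\in\mathbb F^{d\times N}$ be standard normal, with $d>r+\alpha$. Then $K:=W(GW)^\dagger G$ satisfies $KW=W$ almost surely, and*
$$\mathbb E K=\Pi,\qquad \mathbb E[K^*K]=\Pi+\frac{r}{d-r-\alpha}\,(I-\Pi).$$

*Proof.* The Gaussian matrices $G_1:=GW$ and $G_2:=G(I-\Pi)$ are independent. The first is standard normal, so it has full column rank almost surely. Hence $KW=W$ and
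$$K=\Pi+WG_1^\dagger G_2 .$$
We have $\mathbb EG_2=0$ and $\mathbb E[G_2^*MG_2]=(\operatorname{tr}M)(I-\Pi)$ for each fixed $M$. Therefore
$$\mathbb E[K\mid G_1]=\Pi,\qquad \mathbb E[K^*K\mid G_1]=\Pi+\operatorname{tr}\big[(G_1^*G_1)^{-1}\big]\,(I-\Pi).$$

By the Schur complement formula, each diagonal entry of $(G_1^*G_1)^{-1}$ is the reciprocal of the squared distance from one column of $G_1$ to the span of the others. This squared distance is distributed as $\chi^2_{d-r+1}$ over $\mathbb R$ and as $\frac12\chi^2_{2(d-r+1)}$ over $\mathbb C$. Since $\mathbb E[1/\chi^2_\nu]=1/(\nu-2)$ for $\nu>2$, each of the $r$ diagonal entries has mean $1/(d-r-\alpha)$. ∎

Conditional on $Q$ and $P$, the lemma applies to the projectors $L$ and $R$ in (2.3), with $(r,d)=(k,s)$.

### A.2. Reduction to a Diagonal Matrix

Let $N:=\operatorname{rank}A$. If $N\le k$, then $\operatorname{range}A=\operatorname{range}Y\subseteq\operatorname{range}Q$ almost surely, so $LA=A$. Likewise $AR^*=A$, and the error is zero.

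Suppose that $N>k$, and take a compact SVD $A=U\Sigma V^*$. Almost surely, $Y$ and $X^*$ have rank $k$. Thus $Q=UQ'$ and $P=VP'$, where $Q'$ and $P'$ are orthonormal bases for the ranges of $\Sigma(\Omega V)^*$ and $\Sigma(\Upsilon U)^*$. Formula (2.2) does not depend on which orthonormal bases are chosen. It gives $\hat A=U\hat\Sigma V^*$, where $\hat\Sigma$ is the approximation of $\Sigma$ built from the test matrices $\Upsilon U,\ \Omega V,\ \Phi U,\ \Psi V$. These are again independent and standard normal, so we may assume that
$$A=\operatorname{diag}(\sigma_1,\dots,\sigma_N).$$

Now $A=A^*$, so $R$ is the same function of $(\Upsilon,\Psi)$ as $L$ is of $(\Omega,\Phi)$. In particular, $L$ and $R$ are independent and identically distributed.

### A.3. An Exact Formula for the Error

Let $S$ be a diagonal matrix of signs. Replacing $\Omega$ by $\Omega S$ preserves its distribution. Because $AS=SA$, this replacement turns $QQ^*$ into $SQQ^*S$. So $\mathbb E[QQ^*]$ commutes with every such $S$, which means that
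$$\mathbb E[QQ^*]=\operatorname{diag}(p_1,\dots,p_N),\qquad\text{with } 0\le p_i\le1 .$$
Apply Lemma A.1 conditionally on $Q$, and then average over $Q$:
$$\mathbb EL=\operatorname{diag}(p_i),\qquad \mathbb E[L^*L]=\operatorname{diag}\big((1-f)p_i+f\big).$$
The independent copy $R$ has the same moments. Expanding the square gives
$$\begin{aligned}
\mathbb E\|A-LAR^*\|_F^2
&=\operatorname{tr}A^2-2\operatorname{Re}\operatorname{tr}\big(A\,\mathbb E[L]\,A\,\mathbb E[R^*]\big)+\operatorname{tr}\big(A\,\mathbb E[L^*L]\,A\,\mathbb E[R^*R]\big)\\
&=\sum_i\sigma_i^2\Big[1-2p_i^2+\big((1-f)p_i+f\big)^2\Big].
\end{aligned}\tag{A.1}$$

### A.4. The Endgame

Since $0<f\le1$, convexity of the square gives $((1-f)p+f)^2\le(1-f)p^2+f$. Insert this into (A.1). Then bound $1-p_i^2$ by $1$ for $i>\varrho$ and by $2(1-p_i)$ for $i\le\varrho$:
$$\mathbb E\|A-\hat A\|_F^2\le(1+f)\sum_i\sigma_i^2(1-p_i^2)\le(1+f)\Big[\tau_{\varrho+1}^2(A)+2\sum_{i\le\varrho}\sigma_i^2(1-p_i)\Big]. \tag{A.2}$$
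If $\varrho=0$, the last sum is empty and we are done.

Otherwise, let $W$ consist of the first $\varrho$ columns of the identity. Split $A=H+T$ into the diagonal matrices $H:=AWW^*$ and $T:=A-H$. Apply Lemma A.1 to $K:=W(\Omega W)^\dagger\Omega$, with $(r,d)=(\varrho,k)$. From $KW=W$ we get $HK^*=H$, whence
$$H+TK^*=AK^*=Y\,((\Omega W)^\dagger)^*\,W^*.$$
The projector $I-QQ^*$ annihilates $Y$, so $(I-QQ^*)H=-(I-QQ^*)TK^*$. Consequently,
$$\sum_{i\le\varrho}\sigma_i^2(1-p_i)=\mathbb E\|(I-QQ^*)H\|_F^2\le\mathbb E\|TK^*\|_F^2=\operatorname{tr}\big(T\,\mathbb E[K^*K]\,T\big)=g\,\tau_{\varrho+1}^2(A). \tag{A.3}$$
The last equality uses the lemma and $TW=0$.

Together, (A.2) and (A.3) give $\mathbb E\|A-\hat A\|_F^2\le(1+f)(1+2g)\,\tau_{\varrho+1}^2(A)$. Minimizing over $\varrho$ proves Theorem 3.1. ∎

## Appendix B. Supplemental Observations

### B.1. Larger Core Sketches

Because $((1-f)p+f)^2\le(p+f)^2\le2p^2+2f^2$, every bracket in (A.1) is at most $1+2f^2$. Use this estimate for $i>\varrho$, and treat $i\le\varrho$ as before. Under the hypotheses of Theorem 3.1, we obtain
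$$\mathbb E\|A-\hat A\|_F^2\le\big[1+2f^2+2(1+f)g\big]\,\tau_{\varrho+1}^2(A).$$
This improves on (3.1) when $f<1/2$. Ye et al. [11] observed a related quadratic gain for two-sided sketched regression.

### B.2. The Compression Error

Replacing $L$ and $R$ by $QQ^*$ and $PP^*$ amounts to setting $f=0$ in (A.1) and (A.2). The argument therefore also recovers the compression bound of [9, Lem. A.5]:
$$\mathbb E\|A-QQ^*APP^*\|_F^2\le(1+2g)\,\tau_{\varrho+1}^2(A).$$

The proof sketch in the arXiv version of [9] derives this bound from the deterministic inequality
$$\|A-QQ^*APP^*\|_F^2\le\|\Sigma_2\|_F^2+\|\Upsilon_1^\dagger\Upsilon_2\Sigma_2\|_F^2+\|\Sigma_2\Omega_2^*(\Omega_1^*)^\dagger\|_F^2 .$$
For diagonal $A$, the subscripts $1$ and $2$ select the first $\varrho$ columns and the remaining columns of a test matrix, and $\Sigma_2$ is the trailing block of $A$.

This inequality can fail for particular test matrices. Take $A=\operatorname{diag}(2,1,\frac14,\frac14)$, $\varrho=1$, $k=3$, and
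$$\Omega=\begin{bmatrix}2&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix},\qquad \Upsilon=\begin{bmatrix}2&-1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix}.$$
The left side equals $5-(31/17)^2>1.67$, while the right side equals $13/8=1.625$. The conclusion of the lemma, which concerns only the expectation, remains valid, as shown above.

## References

[1] B. Bartan and M. Pilanci, *Distributed sketching methods for privacy preserving regression*, preprint, 2020.

[2] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, *Near-optimal column-based matrix reconstruction*, SIAM J. Comput., 43 (2014), pp. 687–717.

[3] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney, *Precise expressions for random projections: Low-rank approximation and randomized Newton*, arXiv:2006.10653, 2020.

[4] M. Dereziński and E. Rebrova, *Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition*, arXiv:2208.09585, 2022.

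[5] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, arXiv:2605.19096, 2026.

[6] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[7] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, *Randomized single-view algorithms for low-rank matrix approximation*, technical report, Caltech, 2017.

[8] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, *Practical sketching algorithms for low-rank matrix approximation*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1454–1485.

[9] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, *Streaming low-rank matrix approximation with an application to scientific simulation*, SIAM J. Sci. Comput., 41 (2019), pp. A2430–A2463. Numbering here follows arXiv:1902.08651.

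[10] Y. Sun, Y. Guo, C. Luo, J. A. Tropp, and M. Udell, *Low-rank Tucker approximation of a tensor from streaming data*, arXiv:1904.10951, 2019.

[11] H. Ye, S. Wang, Z. Zhang, and T. Zhang, *Fast generalized matrix regression with applications in machine learning*, preprint, 2019.
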